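# One Size Fits All Only up to a Cube Root: Tight Bounds on Randomness Among Optimal Paper Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Conferences randomize the assignment of papers to reviewers for several reasons, and each reason suggests its own measure of randomness. Xu, Jecmen, Song and Fang consider five such metrics. On two structured families of instances, their Perturbed Maximization (PM) algorithm is best on all five at once among the assignments of optimal quality under a probability cap. We determine how much of this guarantee survives for arbitrary similarities. With $n$ reviewers, fixed loads and a fixed cap, the best simultaneous approximation factor in the worst case is $\Theta(n^{1/3})$. The lower bound uses only binary similarities and two of the metrics. The matching algorithm gives up no quality and also covers every symmetric norm. PM cannot attain this factor: on some instances, every optimal-quality output of PM, under any cap and any strictly concave perturbation, loses a factor $\Omega(\sqrt n)$, although a factor of 3 is achievable.

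## 1 Introduction

Large conferences match submissions to reviewers by algorithm, and several now draw the matching from a probability distribution. Randomization hinders collusion, protects reviewer anonymity and lets organizers evaluate assignments they did not deploy. Program chairs rarely know how to weigh these goals, so they would like one distribution that serves them all.

In the usual model there are $n_p$ papers, $n$ reviewers and a nonnegative similarity matrix $S$. Each paper needs $\ell_p$ reviews, and each reviewer writes at most $\ell_r$. A randomized assignment is a matrix $x$ of marginal probabilities. **Probability Limited Randomized Assignment (PLRA)** [2] chooses it by the following linear program, for a cap $Q\in(0,1]$:

$$
\begin{array}{lll}
\text{Maximize} & \mathrm{Quality}(x)=\sum_{p,r}S_{p,r}x_{p,r}\\
\text{Subject to} & \sum_r x_{p,r}=\ell_p & \forall p,\\
& \sum_p x_{p,r}\le \ell_r & \forall r,\\
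& 0\le x_{p,r}\le Q & \forall p,r.
\end{array}
$$

We assume that the program is feasible and write $\mathrm{PLRA}(Q)$ for its set of optimal solutions.

Xu et al. [1] observe that some members of this set are much more random than others. Their algorithm, **Perturbed Maximization (PM)**, replaces the objective by $\sum_{p,r}S_{p,r}f(x_{p,r})$. The *perturbation function* $f$ is differentiable, concave and non-decreasing, with $f(0)=0$. They prove that, under conditions on $f$ and the instance parameters, PM returns a member of $\mathrm{PLRA}(Q)$ that is best on five randomness metrics at once.

However, these theorems cover only block matrices and random matrices with few similarity levels. They leave two questions open.

- **Question 1: Existence.** Does every instance have an assignment that is close to the best on all five metrics?
- **Question 2: Optimality of PM.** When such an assignment exists, does some choice of $f$ and cap find one?

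In this work, we answer both questions in the negative and find the best guarantee that does hold. Our contributions are as follows.

**(1).** We give an algorithm that, on every instance, returns a member of $\mathrm{PLRA}(Q)$ within a factor $45n^{1/3}$ of the best on average maximum probability and on every symmetric norm. Its support is maximum, and its entropy is within a factor 4 of the best once $n$ is large in terms of $\ell_p$ (Section 4).

**(2).** We prove a matching $\Omega(n^{1/3})$ lower bound for all fixed loads and caps. For similarities in $[0,1]$, we also determine up to constants the whole trade-off among maximum probability, average maximum probability and additive quality loss (Section 5).

**(3).** We construct unit-load instances on which PM, with any strictly concave $f$ and any cap, either loses quality or loses a factor $\Omega(\sqrt n)$ in average maximum probability. On the same instances, one assignment is within a factor 3 on all five metrics (Section 5).

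**(4).** For unit loads, we show that the gap persists when the comparison is with all assignments that reach a fixed fraction $\eta\in(0,1)$ of the maximum quality. The best factor is then $\Theta(\sqrt n)$, while PM with strictly concave $f$ can lose $\Omega(n)$ (Section 5).

## 2 Related Work

The closest work is that of Xu et al. [1], which builds on Jecmen et al. [2]. More recently, Cui et al. [3] added soft constraints to PM and scaled it to large conferences. They report that its quadratic version was used at NeurIPS 2024 and 2025. To our knowledge, no tight worst-case bound for the five metrics together has been published. Two other lines of work are relevant.

The first asks when one solution is exactly optimal for all symmetric convex objectives. Veinott [4] proved this for the flows leaving a single node of a network. Tamir [5] and Schoot Uiterkamp [6] relate the property to submodular polyhedra. Our metrics depend on the flows on all edges of a bipartite graph, where the property fails.

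The second studies approximate simultaneous optimization [7, 8]. Goel and Meyerson [8] reduce it to sums of largest entries. We use that reduction together with the standard threshold formula for these sums [9]. Polynomial lower bounds are known for other feasible sets, such as $\Omega(\sqrt d)$ for the loads of $d$ machines [10], and our Theorem 4(b) is an example in that spirit. The exponent $1/3$ instead comes from the flow structure of optimal assignments. Our proof that long detours cannot have many wide layers is inspired by the layer counting of Even and Tarjan [11]. One step of Theorem 2 borrows the rank-one completion of Altschuler et al. [12].

## 3 Approximate Dominance and Problem Statement

We use the five metrics of [1]. The first three should be small and the last two large.

1. **Maximum probability:** $\mathrm{Maxprob}(x)=\max_{p,r}x_{p,r}$.
2. **Average maximum probability:** $\mathrm{AvgMaxp}(x)=\frac1{n_p}\sum_p\max_r x_{p,r}$.
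3. **L2 norm:** $\mathrm{L2Norm}(x)=(\sum_{p,r}x_{p,r}^2)^{1/2}$.
4. **Entropy:** $\mathrm{Entropy}(x)=-\sum_{p,r}x_{p,r}\ln x_{p,r}$.
5. **Support size:** $\mathrm{Support}(x)=|\{(p,r):x_{p,r}>0\}|$.

A norm is **symmetric** if it is unchanged by permuting the entries or changing their signs. Examples are Maxprob, L2Norm and $\mathrm{Top}_k$, the sum of the $k$ largest absolute values. AvgMaxp is not symmetric in this sense, because it depends on which entries share a paper.

A small conference already shows that the metrics conflict. Let $\ell_p=\ell_r=Q=1$, with similarity 1 for experts and 0 otherwise. Twenty papers share a pool of 16 experts. Sixteen of the papers also have one private expert each, and the other four share four further experts.

At optimal quality, at least 4 units of probability overflow from the pool onto the 32 other expert pairs. The smallest Maxprob is $1/8$, and it forces $\mathrm{AvgMaxp}=1/8$. If the four papers instead use only their four experts, we can reach $\mathrm{AvgMaxp}=1/10$, with $\mathrm{Maxprob}=1/4$. No assignment is best on both metrics, so we need an approximate notion.

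**Definition 3.1 (Approximate Dominance).** Let $\mathcal C$ be a set of assignments. An assignment $z\in\mathcal C$ is **$\gamma$-dominant** over $\mathcal C$ if, for every $w\in\mathcal C$, each of metrics 1–3 of $z$ is at most $\gamma$ times that of $w$, and each of metrics 4–5 is at least $1/\gamma$ times that of $w$.

Theorems 2(a) and 3(a) of [1] say that PM is 1-dominant over $\mathrm{PLRA}(Q)$ on their two families.

**Problem statement.** We seek the **price of one size**: the smallest $\gamma$ such that every instance with at most $n$ reviewers has a $\gamma$-dominant assignment. Our main comparison set is $\mathrm{PLRA}(Q)$. We also consider $\mathcal C_\eta$, the set of all assignments (with $Q=1$) whose quality is at least $\eta$ times the maximum.

## 4 Threshold Rerouting

This section presents our algorithm. Dividing $x$, $Q$ and $\ell_r$ by $\ell_p$ changes no ratio of norms. We therefore describe the algorithm for $\ell_p=1$ and real $\ell_r\ge n_p/n$. Entropy always refers to the unscaled assignment.

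**Definition 4.1 (Excess).** For thresholds $\theta=(\theta_p)\ge0$ with mean $\bar\theta$, let
$$\mathrm{Excess}(x,\theta)=\frac1{n_p}\sum_{p,r}(x_{p,r}-\theta_p)_+ .$$
A scalar threshold stands for the constant vector.

**Definition 4.2 (Rerouting).** For $x\in\mathrm{PLRA}(Q)$, let $\mathrm{Reroute}(x,\theta)$ be any optimal solution of the linear program

$$
\begin{array}{ll}
\text{Minimize} & \mathrm{Excess}(z,2\theta)\\
\text{Subject to} & z\in\mathrm{PLRA}(Q),\qquad z_{p,r}\le\max\{x_{p,r},2\theta_p\}\quad\forall p,r.
\end{array}
$$

Rerouting never increases an entry beyond $2\theta_p$, so it preserves what $x$ achieves on large entries. Our main lemma shows that, despite this restriction, the result competes with any other optimal assignment.

**Lemma 4.1.** *Let $x,y\in\mathrm{PLRA}(Q)$. Suppose that $2\theta_p\le Q$ for all $p$, or that $y_{p,r}\le2\theta_p$ for all $p,r$. Then $z=\mathrm{Reroute}(x,\theta)$ satisfies*
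$$\mathrm{Excess}(z,2\theta)\le20\,(1+n\bar\theta)\,\mathrm{Excess}(y,\theta).$$

**Remark.** We use only thresholds of the form $\theta_p=\lambda$ or $\theta_p=\min\{\max_r y_{p,r},\lambda\}$. For these, the first hypothesis holds if $\lambda\le Q/2$, and the second holds otherwise.

Intuitively, the excess of $y$ may have to take a long detour, and it is paid for again at every step. But a paper whose probabilities are below $\theta$ is spread over at least $1/\theta$ reviewers, and there is room for only about $n\theta$ groups of that size. The proof, in Appendix A.1, finds these groups from dual prices.

> **Algorithm 1: Threshold Rerouting**
>
> Let $\mathcal C=\mathrm{PLRA}(Q)$, $\alpha=n^{1/3}$ and $e(t)=\min_{w\in\mathcal C}\mathrm{Excess}(w,t)$.
>
> 1. Over $\mathcal C$, find $h$ maximizing Entropy, $y$ minimizing AvgMaxp, and $x$ minimizing $\mathrm{Excess}(\cdot,1/\alpha)$. Set $m_p=\max_r y_{p,r}$ and $\mu=\mathrm{AvgMaxp}(y)$.
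> 2. If $e(1/\alpha)\ge1/44$, return $h$.
> 3. Let $G=\{2^j\alpha^{-2}:j=0,1,\dots\}\cap[0,\alpha\mu]$. Use the first rule that applies.
>    - (i) If $\mu\ge\alpha^{-2}$, set $\theta=0$.
>    - (ii) If some $s\in G$ has $\alpha^2s\,e(s)\le\mu$, set $\theta=s$.
>    - (iii) Otherwise, set $\theta_p=\min\{m_p,\alpha^2\mu\}$.
> 4. Compute $x'=\mathrm{Reroute}(x,\theta)$ and $x''=\mathrm{Reroute}(x',\alpha^{-2})$.
> 5. Return $(1-\frac1n)x''+\frac1nh$.

**Theorem 1.** *On every instance, Algorithm 1 solves $O(\log n)$ linear programs and one entropy maximization. It returns $z\in\mathrm{PLRA}(Q)$ such that, for all $w\in\mathrm{PLRA}(Q)$:*

*(a) $\mathrm{AvgMaxp}(z)\le45n^{1/3}\mathrm{AvgMaxp}(w)$, and $\|z\|\le45n^{1/3}\|w\|$ for every symmetric norm.*

*(b) $\mathrm{Support}(z)\ge\mathrm{Support}(w)$. If $n\ge n_0$, where $n_0$ depends only on $\ell_p$, then also $\mathrm{Entropy}(z)\ge\frac14\mathrm{Entropy}(w)$.*

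The proof is in Appendix A.2. To see where the exponent comes from, split the thresholds in $[1/n,1]$ into three windows of ratio $\alpha$. The top window needs no work, since no entry exceeds 1. The assignment $x$ handles the middle window. In the bottom window, the factor in Lemma 4.1 is only $O(\alpha)$. Step 3 brings AvgMaxp under control without spoiling the middle window.

## 5 Theoretical Analysis

We now show that the exponent in Theorem 1 is optimal and that PM does not reach it. We begin with the trade-off between the two metrics that measure robustness to manipulation.

**Definition 5.1 (Compromise).** Let $a,b\ge1$ and $\varepsilon\in[0,1]$. A feasible assignment $z$ is an **$(a,b,\varepsilon)$-compromise** if, for all $w\in\mathrm{PLRA}(Q)$,
$$\mathrm{Maxprob}(z)\le a\,\mathrm{Maxprob}(w),\qquad \mathrm{AvgMaxp}(z)\le b\,\mathrm{AvgMaxp}(w),$$
$$\mathrm{Quality}(z)\ge\mathrm{Quality}(w)-\varepsilon n_p\ell_p .$$

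**Theorem 2.**

*(a) If $ab(\varepsilon+b/n)\le1/288$, then some instance with at most $n$ reviewers, binary similarities and $\ell_p=\ell_r=Q=1$ has no $(a,b,\varepsilon)$-compromise. This remains true with AvgMaxp replaced by a suitable norm $\mathrm{Top}_K$.*

*(b) If $ab(\varepsilon+b/n)\ge244$ and $b\ge3$, then every instance with at most $n$ reviewers and similarities in $[0,1]$ has an $(a,b,\varepsilon)$-compromise.*

The proof is in Appendix A.3. The hard instance is a chain of subject areas with a few shortcuts from one end to the other. Using the shortcuts makes a few papers predictable. Avoiding them pushes probability along the whole chain, which makes almost every paper somewhat predictable.

With no loss of quality, the frontier is $ab^2=\Theta(n)$. In particular, insisting on the best Maxprob can cost a factor $\Theta(\sqrt n)$ in AvgMaxp. Balancing the two factors gives our main conclusion, proved in Appendix A.4.

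**Corollary 5.1.** *Fix positive integers $\ell_p,\ell_r$ and a cap $Q\in(0,1]$. The price of one size over $\mathrm{PLRA}(Q)$ is $\Theta(n^{1/3})$. The same holds if the five metrics are replaced by all symmetric norms.*

In the experiments of [1], the two perturbation functions tested perform almost identically. Our next theorem exhibits a weakness shared by all strictly concave choices.

**Theorem 3.** *For every integer $s\ge2$, there is an instance with $n=2s^2+s$ reviewers, binary similarities and $\ell_p=\ell_r=1$ such that:*

*(a) Some assignment is 3-dominant over $\mathrm{PLRA}(1)$.*

*(b) For every cap and every strictly concave perturbation function, any output of PM that lies in $\mathrm{PLRA}(1)$ has AvgMaxp at least $\sqrt n/7$ times the minimum over $\mathrm{PLRA}(1)$.*

The instance enlarges the example of Section 3. PM cannot distinguish many overflow pairs on a few papers from one overflow pair on each of many papers, but AvgMaxp does. Algorithm 1 avoids this problem by allowing its thresholds to depend on the paper. Details are in Appendix A.5.

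Finally, we consider quality targets below the optimum. The set $\mathcal C_\eta$ need not be a face of the assignment polytope, so Lemma 4.1 is unavailable and the exponents change.

**Theorem 4.** *Fix $\eta\in(0,1)$.*

*(a) Every instance has an assignment in $\mathcal C_\eta$ that satisfies Theorem 1(a) and (b) against all $w\in\mathcal C_\eta$, with $\sqrt n$ in place of $n^{1/3}$.*

*(b) For every square $n\ge4$, some instance with $\ell_p=\ell_r=1$ has no $\gamma$-dominant assignment over $\mathcal C_\eta$ for any $\gamma<\frac12\min\{\eta,\frac12\}\sqrt n$.*

*(c) For every $n\ge2$, some instance with $\ell_p=\ell_r=1$ has the following property. For every cap and every strictly concave perturbation function, any output of PM in $\mathcal C_\eta$ has AvgMaxp at least $\eta n/2$ times the minimum over $\mathcal C_\eta$.*

The proof is in Appendix A.6. Table 1 summarizes the comparison.

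| Comparison set | Best possible factor | PM with the best cap and strictly concave $f$ |
|---|---|---|
| $\mathrm{PLRA}(1)$ | $\Theta(n^{1/3})$ | $\Omega(n^{1/2})$ |
| $\mathcal C_\eta$, fixed $0<\eta<1$ | $\Theta(n^{1/2})$ | $\Omega(n)$ |

*Table 1: Worst-case dominance factors for unit loads.*

## 6 Conclusion

For arbitrary similarities and fixed loads and cap, the exact dominance proved in [1] weakens to a factor $\Theta(n^{1/3})$. Threshold Rerouting attains this factor, and no tuning of PM with a strictly concave perturbation function does.

These are worst-case results, and they do not contradict the good performance of PM on conference data. We have not optimized the constants or evaluated Algorithm 1 experimentally. Theorem 2(b) also shows that a fixed additive quality loss $\varepsilon$ per review reconciles Maxprob and AvgMaxp within a factor $O(\varepsilon^{-1/2})$, independent of $n$. A natural next question is how the exponent falls when program chairs may choose among $k$ assignments.

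## A Missing Proofs in Sections 4 and 5

### A.1 Proof of Lemma 4.1

If $y_{p,r}\le2\theta_p$ everywhere, then $y$ is feasible for the rerouting program and has objective value 0. So assume $2\theta_p\le Q$ for all $p$. Write $F=\sum_{p,r}(y_{p,r}-\theta_p)_+$, and let $L_w(r)=\sum_pw_{p,r}$ be the load of $r$ under $w$.

The set $\mathrm{PLRA}(Q)$ is a face of the feasible polytope, so it is obtained by turning some inequalities into equalities. Call a pair *fixed* if its entry is thereby set to $0$ or $Q$, and *free* otherwise. Call a reviewer *tight* if the load is thereby set to $\ell_r$.

By LP duality, the row and load constraints of the rerouting program have optimal multipliers $\pi_p$ and $\pi_r$, which we call *prices*. For each free pair, $z_{p,r}$ minimizes
$$(u-2\theta_p)_+-(\pi_p-\pi_r)u\qquad\text{over } 0\le u\le\max\{x_{p,r},2\theta_p\}.$$
The cap is implied by this range. Thus, for free pairs:

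- If $\pi_p>\pi_r$, then $z_{p,r}\ge2\theta_p$.
- If $\pi_p=\pi_r$, then $z_{p,r}\le2\theta_p$.
- If $\pi_p<\pi_r$, then $z_{p,r}=0$.

Moreover, $\pi_r>0$ implies $L_z(r)=\ell_r$, and $\pi_r<0$ implies that $r$ is tight.

A *cut* is a nonzero real $c$ that is not a price. Let $U$ be the set of papers and reviewers priced above $c$. Let $D(w)$ be the mass of $w$ on free pairs with $p\in U$ and $r\notin U$. Let $B(w)$ be its mass on free pairs with $p\notin U$ and $r\in U$. Finally, let $\sigma=\sum_{r\in U}(\ell_r-L_y(r))$ if $c>0$, and $\sigma=0$ if $c<0$.

**Claim A.1.1.** *For every cut, $D(z)\le2F$ and $D(y)+B(y)+\sigma\le2F$.*

*Proof.* Subtract the loads of the reviewers in $U$ from the row sums of the papers in $U$, once for $y$ and once for $z$. Fixed pairs contribute equally to both, and $B(z)=0$. Hence
$$D(y)-B(y)-D(z)=\sum_{r\in U}\big(L_z(r)-L_y(r)\big).$$
The right side equals $\sigma$. For $c>0$, this is because $z$ fills every reviewer in $U$. For $c<0$, it is because all reviewers outside $U$ are tight and the total loads of $y$ and $z$ agree.

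Every pair counted in $D$ has $\theta_p\le z_{p,r}/2$, so $D(y)\le D(z)/2+F$. Combining the two relations gives $D(z)/2+B(y)+\sigma\le F$. Both bounds follow, since $D(y)+B(y)+\sigma=D(z)+2B(y)+2\sigma$. ∎

We next choose a small set of cuts. *Mark* the value 0. For each integer $j\ge1$ with $j\ell_r/2\le\sum_p\theta_p$, also mark the least $v$ such that $\sum_{p:\pi_p\le v}\theta_p\ge j\ell_r/2$. Since $n_p\le n\ell_r$, the number $K$ of marked values is at most $1+2n\bar\theta$.

The marked values split the rest of the real line into open intervals. The papers priced in any one interval have total threshold less than $\ell_r/2$. Otherwise, the cumulative sum would first reach some multiple of $\ell_r/2$ inside that interval.

Place one cut immediately above and one immediately below each marked value. Call a reviewer *narrow* if the reviewer's price is unmarked, and let $N$ be the number of narrow reviewers.

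**Claim A.1.2.** $N\ell_r\le(8K+4)F$.

*Proof.* Split the capacity of the narrow reviewers according to how $y$ uses it.

First consider unused capacity, together with free pairs that cross one of the $2K$ cuts. A narrow reviewer with unused capacity is not tight and so has positive price. That capacity is therefore counted in $\sigma$ for the cut just above 0. By Claim A.1.1, this part totals at most $4KF$.

Every other free pair of a narrow reviewer has both prices in the same interval, and we use $y_{p,r}\le\theta_p+(y_{p,r}-\theta_p)_+$. The terms $\theta_p$ sum to at most $\ell_r/2$ per reviewer. For a fixed pair, $y_{p,r}\in\{0,Q\}$ and $\theta_p\le Q/2$ give $y_{p,r}\le2(y_{p,r}-\theta_p)_+$.

Altogether, $N\ell_r\le4KF+N\ell_r/2+2F$, as required. ∎

We can now bound $\sum_{p,r}(z_{p,r}-2\theta_p)_+$. Fixed pairs contribute at most $F$, since $z=y$ on them. Pairs with a narrow reviewer contribute at most $N\ell_r$. Any other contributing pair is free and has $\pi_p>\pi_r$ with $\pi_r$ marked. It is counted in $D(z)$ for the cut just above $\pi_r$, so these pairs contribute at most $2KF$. The total is at most
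$$(10K+5)F\le20(1+n\bar\theta)F.\qquad∎$$

### A.2 Proof of Theorem 1

The grid $G$ has $O(\log n)$ points, which gives the number of programs. The output lies in $\mathcal C$ by convexity.

We use the following facts, which hold for every assignment $w$ because rows sum to 1:
$$\mathrm{AvgMaxp}(w)\le\bar\theta+\mathrm{Excess}(w,\theta),\qquad 1-nt\le\mathrm{Excess}(w,t)\le1,\qquad\mu\ge\tfrac1n.\tag{1}$$
By Markov's inequality, for $t>0$,
$$e(t)\le\mathrm{Excess}(y,t)\le\frac{|\{p:m_p>t\}|}{n_p}\le\frac\mu t.\tag{2}$$

**Claim A.2.1.** *If $\mathrm{Excess}(z,\gamma t)\le\gamma e(t)$ for all $t\ge0$, then $\|z\|\le\gamma\|w\|$ for every $w\in\mathcal C$ and every symmetric norm.*

*Proof.* We have $\mathrm{Top}_k(w)=\min_{t\ge0}\{kt+n_p\mathrm{Excess}(w,t)\}$, with the minimum attained at the $k$-th largest entry [9]. Using $\gamma$ times this threshold for $z$ gives $\mathrm{Top}_k(z)\le\gamma\,\mathrm{Top}_k(w)$ for all $k$. By the classical weak majorization theorem, these inequalities imply $\|z\|\le\gamma\|w\|$ for every symmetric norm (see [8], or [10, Lemmas 2 and 3]). ∎

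The entropy maximizer $h$ has maximum support. If some $w\in\mathcal C$ were positive where $h$ vanishes, a small step toward $w$ would increase the entropy, because $-u\ln u$ has infinite slope at 0.

Suppose first that Step 2 returns $h$. For $t\ge1/\alpha$ we have $\mathrm{Excess}(h,44\alpha t)=0$. For $t<1/\alpha$, this excess is at most $1\le44e(t)$. Also, $\mathrm{AvgMaxp}(h)\le1\le44e(1/\alpha)\le44\alpha\mu$ by (2). The theorem follows in this case.

From now on, assume $e(1/\alpha)<1/44$.

**Claim A.2.2.** $\mathrm{AvgMaxp}(x'')\le44\alpha\mu$.

*Proof.* Under rule (i), $x'=x$. By (1) and (2), its AvgMaxp is at most $1/\alpha+\alpha\mu\le2\alpha\mu$.

Under rule (ii), apply Lemma 4.1 against a minimizer of $\mathrm{Excess}(\cdot,s)$. Since $ns\ge1$,
$$\mathrm{AvgMaxp}(x')\le2s+40\alpha^3s\,e(s)\le42\alpha\mu.$$

Under rule (iii), $\bar\theta\le\mu$ and $\mathrm{Excess}(y,\theta)=\mathrm{Excess}(y,\alpha^2\mu)\le\alpha^{-2}$. Since $n\mu\ge1$, Lemma 4.1 gives
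$$\mathrm{AvgMaxp}(x')\le2\mu+40n\mu\alpha^{-2}\le42\alpha\mu.$$

The second rerouting raises each row maximum by at most $2\alpha^{-2}\le2\alpha\mu$. ∎

**Claim A.2.3.** *For all $t\ge0$, $\mathrm{Excess}(x'',40\alpha t)\le40\alpha\,e(t)$.*

*Proof.* For $t\ge1/\alpha$, the left side is 0. For $t<1/(2n)$, we have $e(t)\ge1/2$ by (1), which suffices.

For $1/(2n)\le t\le\alpha^{-2}$, we have $40\alpha t\ge2\alpha^{-2}$. Lemma 4.1 gives
$$\mathrm{Excess}(x'',2\alpha^{-2})\le20(1+\alpha)\,e(\alpha^{-2})\le40\alpha\,e(t).$$

It remains to consider $\alpha^{-2}\le t\le1/\alpha$. Let $\varphi(t)$ be the fraction of papers with $\theta_p>2\alpha t$. Each such paper has excess at most 1. Every other paper has
$$x''_{p,r}\le\max\{x_{p,r},2\theta_p,2\alpha^{-2}\}\le\max\{x_{p,r},4\alpha t\}.$$
As $4\alpha t\ge1/\alpha$, it follows that
$$\mathrm{Excess}(x'',4\alpha t)\le e(1/\alpha)+\varphi(t).\tag{3}$$

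Under rules (i) and (ii), $\theta_p\le1/\alpha\le\alpha t$, so $\varphi(t)=0$. Under rule (iii), $\varphi(t)=0$ unless $2t<\alpha\mu$. In that event, $G$ contains some $s\in[t,2t]$. Since rule (ii) did not apply,
$$\varphi(t)\le\frac{\mu}{2\alpha t}\le\frac{\mu}{\alpha s}<\alpha\,e(s)\le\alpha\,e(t).$$
Thus the right side of (3) is at most $(1+\alpha)e(t)$. ∎

The three claims give part (a) for $x''$ with factor $44\alpha$. To account for Step 5, let $J$ be the all-ones matrix. Then $h\le J$ entrywise, and $J/n$ is the average of the column permutations of any assignment $w$. Hence
$$\|h\|\le\|J\|\le n\|w\|\tag{4}$$
for every symmetric norm, and likewise for AvgMaxp. Step 5 therefore adds at most 1 to each factor, which proves (a).

Step 5 also gives the output the support of $h$. For the entropy, take $t=\alpha^{-2}$ in (3). The term $\varphi$ is nonzero only under rule (iii), where it is at most $\alpha\mu/2\le1/(2\alpha)$. Therefore
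$$\mathrm{Excess}(x'',4/\alpha)\le\tfrac1{44}+\tfrac1{2\alpha}.\tag{5}$$
An entry above $8/\alpha$ is at most twice its excess over $4/\alpha$. So at least a fraction $\frac{21}{22}-\frac1\alpha$ of the mass lies on entries at most $8/\alpha$. Undoing the scaling, for $\alpha>8\ell_p$ we obtain
$$\mathrm{Entropy}(x'')\ge n_p\ell_p\Big(\frac{21}{22}-\frac1\alpha\Big)\ln\frac{\alpha}{8\ell_p}.$$
Every assignment has entropy at most $n_p\ell_p\ln n$. The ratio of the two bounds tends to $7/22>1/4$ as $n\to\infty$. By concavity, mixing with $h$ does not reduce the entropy. This proves (b). ∎

### A.3 Proof of Theorem 2

**Part (a).** Set $k=\lceil4b\rceil+2$, $F=k+\lceil4\varepsilon n\rceil$ and $m=\lceil4aF\rceil$. Create paper sets $P_0,\dots,P_k$ and reviewer sets $R_0,\dots,R_k$. The sets $P_0$ and $R_0$ have size $F$, and all others have size $m$. Since $k\le7b$, $m\le5aF$ and $F\le8(b+\varepsilon n)$, each side has size
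$$km+F\le36abF\le288ab(b+\varepsilon n)\le n.$$

Exactly the following pairs have similarity 1.

- **Areas:** all of $P_i\times R_i$, for $1\le i\le k$.
- **Links:** a perfect matching between $P_i$ and $R_{i+1}$, for $1\le i<k$.
- **Ends:** all of $P_0\times R_1$ and $P_k\times R_0$.
- **Shortcuts:** a perfect matching between $P_0$ and $R_0$.

Let $x$ put $1/m$ on each end pair, $F/m$ on each link and $(1-F/m)/m$ on each area pair. Let $y$ put 1 on each shortcut and $1/m$ on each area pair. Both are doubly stochastic and use only pairs of similarity 1, so both lie in $\mathrm{PLRA}(1)$. With $K=(k-1)m$,
$$\mathrm{Maxprob}(x)=\frac Fm\le\frac1{4a},\qquad\sum_p\max_ry_{p,r}=F+k\le2F,\qquad\mathrm{Top}_K(y)\le F+\frac Km\le2F.$$

Suppose that $z$ meets the Maxprob and quality requirements. Its entries are at most $1/4$, so the shortcuts carry at most $F/4$. Pairs of similarity 0 carry at most $\varepsilon n\le F/4$.

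For $1\le i<k$, the papers in $P_0\cup\dots\cup P_i$ outnumber the reviewers in $R_1\cup\dots\cup R_i$ by $F$. This surplus can leave only through shortcuts, pairs of similarity 0, or the links out of $P_i$. Those links therefore carry at least $F/2$.

There are $K$ links in all, and they belong to distinct papers. Hence both $\sum_p\max_rz_{p,r}$ and $\mathrm{Top}_K(z)$ are at least $(k-1)F/2>2bF$. Each exceeds $b$ times its value at $y$.

**Part (b).** The hypothesis is preserved when $n$ decreases, so assume there are exactly $n$ reviewers. Scale to $\ell_p=1$. Let $x$ minimize Maxprob over $\mathrm{PLRA}(Q)$, with value $q$, and let $y,m_p,\mu$ be as in Algorithm 1.

If $q\le b\mu$, then $x$ is a compromise. If $aq\ge Q$, then $y$ is one. So assume $b\mu<q$ and $aq<Q$. By hypothesis, $ab^2\ge240n$ or $ab\varepsilon\ge4$.

In the first case, set $\theta_p=\min\{m_p,aq/2\}$ and $z=\mathrm{Reroute}(x,\theta)$. Then $z$ loses no quality and $\mathrm{Maxprob}(z)\le aq$. By (2), $\mathrm{Excess}(y,\theta)\le2\mu/(aq)\le2/(ab)$. Now (1) and Lemma 4.1 give
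$$\mathrm{AvgMaxp}(z)\le2\mu+\frac{80n\mu}{ab}\le\Big(2+\frac b3\Big)\mu\le b\mu.$$

In the second case, let $\delta=\varepsilon/2$. Set to zero the rows of $y$ with $m_p>\mu/\delta$, of which there are at most $\delta n_p$. Multiply the other rows by $1-\delta$. The resulting row deficits $d_p\le1$ sum to at most $2\delta n_p=\varepsilon n_p$, which bounds the loss of quality.

The unused capacities $c_r$ lie in $[\delta\ell_r,\ell_r]$ and sum to at least $\sum_pd_p$. As in [12], obtain $z$ by adding $d_pc_r/\sum_{r'}c_{r'}$ to each entry. This restores the row sums and respects the capacities. Each addition is at most $d_p/(\delta n)\le d_p\mu/\delta$. Hence $\mathrm{AvgMaxp}(z)\le3\mu\le b\mu$, and
$$\mathrm{Maxprob}(z)\le2\mu/\delta\le ab\mu<aq<Q.\qquad∎$$

### A.4 Proof of Corollary 5.1

The upper bounds follow from Theorem 1. On instances with fewer than $n_0$ reviewers, $h$ is $n_0$-dominant by (4).

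For the lower bounds, let $d=\lceil1/Q\rceil$ and $n'=\lfloor n/(d\ell_p)\rfloor$, and assume $n'\ge288$. Take the instance of Theorem 2(a) for $n'$, with $\varepsilon=0$ and $a=b=(n'/288)^{1/3}$. Replace each paper by $d\ell_r$ copies and each reviewer by $d\ell_p$ copies.

An original assignment $w$ lifts to the new instance by putting $w_{p,r}/d\le Q$ on every copy of $(p,r)$. Conversely, an assignment of the new instance projects to the original one by averaging each block and multiplying by $d$. Both maps preserve feasibility and the property of using only pairs of similarity 1.

Lifting divides Maxprob and AvgMaxp by $d$. The norm $\mathrm{Top}_{Kd^2\ell_p\ell_r}$ of a lift is a fixed multiple of the original $\mathrm{Top}_K$. By convexity, block averaging increases none of these metrics. So an optimal assignment within factor $a$ on Maxprob and on either of the other two would project to one that contradicts Theorem 2(a). ∎

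### A.5 Proof of Theorem 3

There are $s^2$ papers in a set $P_1$ and $s$ papers in a set $P_2$. A pool of $s^2$ reviewers has similarity 1 with every paper. Each paper in $P_1$ also has similarity 1 with one private reviewer. Another $s$ reviewers have similarity 1 with all of $P_2$. All other similarities are 0. Call the $2s^2$ pairs of similarity 1 that avoid the pool *outside pairs*.

**Part (a).** Let $y$ spread $P_1$ uniformly over the pool and $P_2$ uniformly over its $s$ reviewers. Then $y\in\mathrm{PLRA}(1)$, and every $w\in\mathrm{PLRA}(1)$ uses only pairs of similarity 1.

Any such $w$ puts mass at least $s$ on outside pairs. It also spreads each paper over at most $s^2+s=n_p$ reviewers. Since $n_p\le\min\{\frac32s^2,s^3\}$, we obtain the following bounds, which prove (a).

| Metric | Value at $y$ | Bound for every $w$ |
|---|---|---|
| Maxprob | $1/s$ | $\ge1/(2s)$ |
| $n_p\cdot\mathrm{AvgMaxp}$ | $2$ | $\ge1$ |
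| L2Norm | $\sqrt2$ | $\ge1$ |
| Entropy | $\ge2s^2\ln s$ | $\le n_p\ln n_p\le\frac92s^2\ln s$ |
| Support | $\ge s^4$ | $\le n_p^2\le\frac94s^4$ |

**Part (b).** Let $x\in\mathrm{PLRA}(1)$ be an output of PM. By strict concavity, $x$ is the unique maximizer among the assignments that obey the chosen cap and use only pairs of similarity 1. It is therefore invariant under all symmetries of the instance.

So $x$ has one value $u$ on the outside pairs of $P_1$ and one value $v$ on those of $P_2$. Its pool entries are $(1-u)/s^2$ and $(1-sv)/s^2$, respectively. The capacity of the pool requires $u+v\ge1/s$. The objective, divided by $s^2$, is
$$f(u)+f(v)+s^2f\Big(\frac{1-u}{s^2}\Big)+s\,f\Big(\frac{1-sv}{s^2}\Big).$$

Suppose that $u<v$, and move to $(u+\delta,v-\delta)$ for small $\delta>0$. The pool loads do not change, the private reviewers' loads stay below 1, and the other loads fall. Each entry that rises stays below an entry that falls, so the cap and nonnegativity still hold. The derivative of the objective in this direction is
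$$\big[f'(u)-f'(v)\big]+\Big[f'\Big(\frac{1-sv}{s^2}\Big)-f'\Big(\frac{1-u}{s^2}\Big)\Big]>0,$$
which contradicts optimality.

Hence $u\ge v$, so $u\ge1/(2s)$ and $n_p\,\mathrm{AvgMaxp}(x)\ge s^2u\ge s/2$. The ratio to $y$ is at least $s/4\ge\sqrt n/7$. ∎

### A.6 Proof of Theorem 4

**Part (a).** Run Algorithm 1 with $\mathcal C=\mathcal C_\eta$ and $\alpha=\sqrt n$, replacing Steps 3 and 4 by $x''=x$. The analysis of Steps 2 and 5 is unchanged.

By (1) and (2), $\mathrm{AvgMaxp}(x)\le1/\alpha+\alpha\mu\le2\alpha\mu$. For $1/(2n)\le t\le1/\alpha$, we have $\mathrm{Excess}(x,2\alpha t)\le e(1/\alpha)\le e(t)$. For larger $t$ the excess is 0, and for smaller $t$ we have $e(t)\ge1/2$. Thus Claim A.2.1 applies with $\gamma=2\alpha$. Inequality (5) still holds, and the entropy bound follows from it as before.

**Part (b).** Take $n$ papers and $n$ reviewers, divided into $\sqrt n$ equal areas, with paper 1 and reviewer 1 in the same area. Let $\eta'=\min\{\eta,\frac12\}$ and $c=\max\{0,\frac{2\eta-1}{1-\eta}\}$. Set
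$$S_{p,r}=\frac{c+\mathbb I[p,r\text{ share an area}]}{n}+\mathbb I[p=r=1].$$
Let $Y(z)$ be the fraction of the mass of $z$ that lies within areas. Then $\mathrm{Quality}(z)=c+Y(z)+z_{1,1}$, with maximum $c+2$. So $z\in\mathcal C_\eta$ exactly when $Y(z)+z_{1,1}\ge2\eta'$.

The assignment that is uniform within areas lies in $\mathcal C_\eta$ and has Maxprob $1/\sqrt n$. Let $y$ have $y_{1,1}=1$ and be uniform on the remaining papers and reviewers. It also lies in $\mathcal C_\eta$, and it has AvgMaxp $2/n$.

Every $z\in\mathcal C_\eta$ has $z_{1,1}\ge\eta'$ or $Y(z)\ge\eta'$. In the first case, it loses a factor $\eta'\sqrt n$ on Maxprob. In the second, $\mathrm{AvgMaxp}(z)\ge\eta'/\sqrt n$, and it loses a factor $\eta'\sqrt n/2$.

**Part (c).** Let $S$ be the $n\times n$ diagonal matrix with $S_{1,1}=\eta$ and all other diagonal entries $(1-\eta)/(n-1)$. The maximum quality is 1. The assignment $y$ from part (b) lies in $\mathcal C_\eta$ and has AvgMaxp $2/n$.

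Any feasible cap $Q'$ is at least $1/n$. Putting $Q'$ on the diagonal and $(1-Q')/(n-1)$ elsewhere is then feasible. A strictly concave, non-decreasing $f$ is strictly increasing, so every output of PM has all diagonal entries equal to $Q'$. Its quality and its AvgMaxp both equal $Q'$. If it lies in $\mathcal C_\eta$, its AvgMaxp is therefore at least $\eta$, which is $\eta n/2$ times that of $y$. ∎
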